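# ⌈√(2M)⌉ Beams Attain the Order of the Full-Array Resolution Threshold for M Uncorrelated Sources in a Narrow Angular Sector

Claude

*Autonomous unpublished manuscript*

**Abstract** This article asks how far a prefilter can reduce the dimension of array data without damaging the signal to noise ratio (SNR) resolution threshold. We consider a fixed, known number $M$ of uncorrelated Gaussian sources of comparable powers, in white noise of known level. They lie in a narrow sector and are separated by a fixed fraction of its width. Each must be located to a small relative tolerance $\varepsilon$, from at least a constant multiple of $\varepsilon^{-2}$ snapshots. We construct $\lceil\sqrt{2M}\rceil$ nonadaptive beams whose threshold is within a constant factor of the best achievable with the whole array. The factor is independent of the array size, sector width, tolerance and number of snapshots. With fewer beams, the loss exceeds any prescribed power of the inverse sector width, once the tolerance and the width are small enough. For powers known to be equal, the critical number is $\lceil\sqrt{M+1}\rceil$. In an explicit range of snapshot numbers, at most one more beam makes the loss tend to 0 dB as the width and the tolerance tend to zero, and we find the exact threshold constant.

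## 1. Introduction

Directions of arrival are often estimated in two stages. The outputs of $N$ sensors are first combined into $n$ beams that cover a sector, and a high resolution method is then applied to the beams. Bassias and Chronopoulos [1] use Discrete Prolate Spheroidal Sequences (DPSS's) in the first stage and MUSIC in the second. Assuming that the first stage retains the information about the sector, they extend the two-source threshold of Kaveh and Barabell [2]. Their threshold improves as $n$ decreases, until their formula degenerates at $n=2$. This raises the question of how small $n$ can be when both stages may be chosen freely.

The classical answers are linear in the number $M$ of sources. MUSIC needs $M+1$ beams, and Lee and Wengrovitz [3] optimized its prefilter for two sources. The standard condition for preserving the Cramér–Rao bound is that the beams span the steering vectors and their derivatives, which takes $2M$ beams [4], [5]. See [6] for recent work on analog combiners. These conditions do not exploit the absence of source correlation.

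For uncorrelated sources, order $\sqrt M$ channels are known to suffice for *identifiability*, through nested arrays [7] or dense covariance samplers [8]. Finite-sample guarantees for sparse arrays are given in [9] for a bounded number of sources. Identifiability does not imply accuracy, however. With more sources than sensors, the error need not vanish even at infinite SNR [10].

We show that in a narrow sector a square-root number of beams preserves the *threshold* itself. Let $r$ be the number of unknown real parameters. Under the model of Section 2, we prove the following.

- A prefilter with $\lceil\sqrt r\rceil$ beams attains the full-array threshold up to a constant (Theorem 1).
- For small tolerances, no prefilter with fewer beams does so (Theorem 2).
- In a specified asymptotic range, at most one more beam removes the constant (Theorem 3).
- The design matters. For unknown powers and a fixed number of snapshots, the first $n\le M$ DPSS's, or any $n\le M$ sensors of a given array, fail at every SNR once the sector is narrow enough (Theorem 4).

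Several tools are borrowed. Estimating moments from derivative modes comes from optical imaging [11], where the advantage of equal brightness is also known [12]. Alternatives with matching moments are standard in super-resolution [13], and our full-array lower bound is a benchmark of this familiar kind. The algebraic input is the theorem of Romero, López-Valcarce and Leus [8]. For two targets of known power ratio, estimation from two beams is known in monopulse radar [14]. The contribution here is the exact number of beams needed to preserve the order of the threshold, and the vanishing loss with nearly that number.

Section 2 gives the model and definitions. Section 3 reviews the MUSIC threshold and proves the results. Section 4 works out examples, and Section 5 concludes.

## 2. Model and Definitions

### 2.1 Statistical Model

A uniform linear array of $N\ge M+1$ sensors receives $M\ge2$ narrowband waves. Let $\omega$ be the spatial frequency, $\omega_0$ the sector center, and $v=N(\omega-\omega_0)/2$. After steering to $\omega_0$, the unit direction vector is

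$$\boldsymbol a(v)=N^{-1/2}\big(e^{jt_lv}\big)_{l=1}^N,\qquad t_l=(2l-N-1)/N .$$

The sector is $|v|\le\delta$, with $\delta\le1/2$. We observe $K$ independent snapshots of

$$\boldsymbol x=\sqrt\xi\sum_{m=1}^M s_m\boldsymbol a(\delta u_m)+\boldsymbol n. \tag{1}$$

Here $s_m\sim\mathcal{CN}(0,p_m)$ and $\boldsymbol n\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ are independent, and $\xi$ is the array SNR. The average over snapshots is written $\langle\cdot\rangle$.

Fix $0<\gamma<2/(M-1)$ and $\rho>1$. The set $\Theta$ of scenes $\theta=(\boldsymbol u,\boldsymbol p)$ is defined by

$$|u_m|\le1,\qquad u_{m+1}-u_m\ge\gamma,\qquad 1\le p_m\le\rho .$$

We treat two classes together.

- In **class U** the powers are separately unknown, so there are $r=2M$ parameters.
- In **class E** the powers have one unknown common value, so $r=M+1$.

In either class $\Theta$ is a compact convex subset of $\mathbb R^r$ with nonempty interior. Put

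$$q=r-1,\qquad d=\lfloor q/2\rfloor,\qquad h=\lceil q/2\rceil,$$

so that $1\le d\le h\le M$. Unless indicated otherwise, constants $c,C$ and $O(\cdot)$ terms depend only on $M,\gamma,\rho$.

### 2.2 Reduced Data and Resolution Threshold

A prefilter with $n$ beams is an $N\times n$ matrix $\boldsymbol W$, and the reduced data are the snapshots of $\boldsymbol W^H\boldsymbol x$. The same matrix is used for all snapshots. It may depend on $N,\delta,\varepsilon,K$, but not on the scene or the data. Only its column space matters.

The **threshold** $\xi_T(\boldsymbol W)$ is the infimum of the values of $\xi$ for which some estimator, possibly randomized, based on the reduced data satisfies

$$\Pr\nolimits_\theta\big\{\max_m|\hat u_m-u_m|\le\varepsilon\big\}\ge0.9\quad\text{for all }\theta\in\Theta. \tag{2}$$

It is infinite if there is no such value. If (2) is achievable at one SNR, it is achievable at every larger one, since the data can be scaled down and noise added. Clearly $\xi_T(\boldsymbol W)\ge\xi_T(\boldsymbol I)$. We write

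$$\kappa=K\varepsilon^2,\qquad \Xi=\frac1{\delta^{q}\sqrt\kappa}+\frac1{\delta^{2h}\kappa}. \tag{3}$$

**Lemma 1.** *Suppose that (2) holds and that two scenes differ by more than $2\varepsilon$ in some position. If their data covariances are $\boldsymbol R,\boldsymbol R'\succ0$, then $\boldsymbol S=\boldsymbol R^{-1/2}(\boldsymbol R'-\boldsymbol R)\boldsymbol R^{-1/2}$ satisfies $K\|\boldsymbol S\|_F^2\ge1/4$.*

*Proof.* By (2), the two laws have total variation distance at least $0.8$. If $K\|\boldsymbol S\|_F^2<1/4$, their Kullback–Leibler divergence is

$$K[\operatorname{tr}\boldsymbol S-\log\det(\boldsymbol I+\boldsymbol S)]\le K\|\boldsymbol S\|_F^2<1/4.$$

This contradicts Pinsker's inequality. ∎

### 2.3 Derivative Beams and Moments

Expand $\boldsymbol a(v)=\sum_{i\ge0}\boldsymbol a_iv^i$, where $\|\boldsymbol a_i\|\le1/i!$. Gram–Schmidt orthonormalization of $\boldsymbol a_0,\dots,\boldsymbol a_h$ gives $\boldsymbol e_0,\dots,\boldsymbol e_h$. The norms of the discrete Chebyshev polynomials give

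$$\beta_i:=\boldsymbol e_i^H\boldsymbol a_i=\prod_{k=1}^i\Big(\frac{1-k^2/N^2}{4k^2-1}\Big)^{1/2}. \tag{4}$$

Thus $c\le\beta_i\le1$ uniformly in $N$. The symmetry of the array gives $\boldsymbol e_i^H\boldsymbol a_{i+1}=0$. Hence, for $0\le i\le h$,

$$Y_i:=\frac{\boldsymbol e_i^H\boldsymbol x}{\sqrt\xi\,\beta_i\delta^i}=\sum_ms_m\phi_i(u_m)+\sigma_i\zeta_i,\qquad \sigma_i=\frac1{\sqrt\xi\,\beta_i\delta^i}. \tag{5}$$

The $\zeta_i$ are independent $\mathcal{CN}(0,1)$, and $\phi_i(u)=u^i+O(\delta^2)$ in $C^2[-2,2]$.

Define the moments $\mu_k=\sum_mp_mu_m^k$ and $\boldsymbol\mu=(\mu_0,\dots,\mu_q)$. Put $\pi_m=\prod_{k\ne m}(u_m-u_k)$.

**Lemma 2.** *On the open set $\Omega\subset\mathbb R^r$ of scenes with strictly increasing positions and positive powers, $\boldsymbol\mu$ is a diffeomorphism onto its image. Its inverse satisfies*

$$\lambda_m(\theta):=\frac{\partial u_m}{\partial\mu_q}=\begin{cases}1/(p_m\pi_m^2)&\text{in class U},\\ 1/(Mp_m\pi_m)&\text{in class E}.\end{cases}$$

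*Proof.* In class U, a signed measure on at most $2M$ points is zero if it annihilates the polynomials of degree below $2M$. This gives injectivity, and Hermite interpolation shows that the Jacobian is nonsingular. In class E, $\mu_0$ determines the power and Newton's identities determine the positions. The Jacobian is block triangular with a scaled Vandermonde block.

Now vary $\mu_q$ alone. For a monic polynomial $g$ of degree $q$, the sum $\sum_kp_kg(u_k)$ has derivative one. In class U take $g=(u-u_m)\prod_{k\ne m}(u-u_k)^2$. In class E take a primitive of $M\prod_{k\ne m}(u-u_k)$. ∎

Let $\pi_*=\gamma^{M-1}\lfloor\frac{M-1}2\rfloor!\,\lceil\frac{M-1}2\rceil!$, the least value of $|\pi_m|$ on $\Theta$. Then

$$\Lambda:=\max_{\theta\in\Theta,\,m}|\lambda_m(\theta)|=\begin{cases}\pi_*^{-2}&\text{in class U},\\(M\pi_*)^{-1}&\text{in class E}.\end{cases} \tag{6}$$

For an interior scene $\theta$ and small $s$, let $\theta_s\in\Theta$ have the same $\mu_0,\dots,\mu_{q-1}$, with $\mu_q$ increased by $s$. By Lemma 2,

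$$|\mu_k(\theta_s)-\mu_k(\theta)|\le Ck|s|\qquad(k\ge q). \tag{7}$$

Fix one interior scene $\theta$. There are constants $C_0,\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$, the scenes $\theta$ and $\theta_{C_0\varepsilon}$ differ by more than $2\varepsilon$ in some position. We call them the *test pair*.

## 3. Resolution Threshold and Number of Beams

### 3.1 Review of the MUSIC Threshold, and a Bound for All Estimators

For two sources of equal power, put $\Delta=N|\omega_1-\omega_2|/(2\sqrt3)$. The approximate threshold given in [1] for prefiltered MUSIC is

$$\frac{20(n-2)}{A_gK\Delta^4}\Big[1+\sqrt{1+\frac{K\Delta^2}{5(n-2)}}\Big], \tag{8}$$

where $A_g$ is the array gain. For fixed $n\ge3$ and $A_g$, its order is $\Delta^{-3}K^{-1/2}+\Delta^{-4}K^{-1}$. It compares mean values of the null spectrum, so its constant is not comparable with that of (2). We first establish the benchmark for arbitrary estimators.

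**Lemma 3.** *If $\varepsilon\le\varepsilon_0$ and $\kappa\ge1$, then $\xi_T(\boldsymbol I)\ge c\,\Xi$.*

*Proof.* Suppose that (2) holds. Since $\Xi\le2\delta^{-2h}$, we may assume $\xi\delta^{2h}\le1$. Let $\boldsymbol R$ be the covariance of $\boldsymbol x$ at $\theta$, and put $\tilde{\boldsymbol a}_i=\boldsymbol R^{-1/2}\boldsymbol a_i$. For the pair $\theta,\theta_s$, the matrix of Lemma 1 is

$$\boldsymbol S_s=\xi\sum_{i+k\ge q}\delta^{i+k}\,[\mu_{i+k}(\theta_s)-\mu_{i+k}(\theta)]\,\tilde{\boldsymbol a}_i\tilde{\boldsymbol a}_k^H. \tag{9}$$

We claim that

$$\sqrt\xi\,\delta^i\|\tilde{\boldsymbol a}_i\|\le C\min(1,\sqrt\xi\,\delta^i). \tag{10}$$

The bound by $\sqrt\xi\delta^i$ follows from $\boldsymbol R\succeq\boldsymbol I$, and it settles the case $i\ge h$. For $i<h$, inversion of the $M\times M$ Vandermonde matrix gives bounded numbers $c_m$ with

$$\sum_mc_m\boldsymbol a(\delta u_m)=\delta^i\boldsymbol a_i+O(\delta^M).$$

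Also $\|\boldsymbol R^{-1/2}\boldsymbol a(\delta u_m)\|\le\xi^{-1/2}$, because $\boldsymbol R\succeq\xi\boldsymbol a(\delta u_m)\boldsymbol a(\delta u_m)^H$. The left side of (10) is therefore at most $C(1+\sqrt\xi\delta^M)\le 2C$.

Every term of (9) has $\max(i,k)\ge h$. Summing with (7) and (10) gives

$$\|\boldsymbol S_s\|_F\le C|s|\min(\xi\delta^q,\sqrt\xi\,\delta^h).$$

Lemma 1, applied to the test pair, shows that $\xi$ is at least a constant multiple of each term of (3). ∎

### 3.2 A Prefilter with $\lceil\sqrt r\rceil$ Beams

Let $\boldsymbol Y=(Y_0,\dots,Y_h)^T$. For an $n\times(h+1)$ matrix $\boldsymbol P$, the vector $\boldsymbol{PY}$ is the output of an $n$-beam prefilter. From it we can compute $\boldsymbol Y^H\boldsymbol H\boldsymbol Y$ whenever $\boldsymbol H=\boldsymbol P^H\boldsymbol Q\boldsymbol P$ with $\boldsymbol Q$ Hermitian. The *symbol* of this form is the real polynomial

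$$\sum_{i,l}H_{il}u^{i+l}=\boldsymbol f(u)^H\boldsymbol Q\boldsymbol f(u),\qquad \boldsymbol f(u)=\boldsymbol P(1,u,u^2,\dots)^T .$$

By (5), a form with symbol $u^k$ approximately measures $\mu_k$.

We use [8, Theorem 2, with one block]: *if $n\le D+1$ and $n^2\ge2D+1$, then for almost every $\boldsymbol\Phi\in\mathbb C^{n\times(D+1)}$ the map $\boldsymbol X\mapsto\boldsymbol\Phi\boldsymbol X\boldsymbol\Phi^H$ is injective on Hermitian Toeplitz matrices.*

**Lemma 4.** *If $n\le D+1$ and $n^2\ge2D+1$, there is an $n\times(D+1)$ matrix $\boldsymbol P$ for which every real polynomial of degree at most $2D$ is a symbol. If $n^2>2D+1$, we can also arrange that some Hermitian $\boldsymbol Q_*$ has symbol zero and $\boldsymbol Q_*\boldsymbol\ell\ne\boldsymbol0$, where $\boldsymbol\ell$ is the last column of $\boldsymbol P$.*

*Proof.* The entries of $\boldsymbol g(u)=\big((1+ju)^k(1-ju)^{D-k}\big)_{k=0}^D$ are a basis of the polynomials of degree at most $D$. For real $u$,

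$$\boldsymbol g\boldsymbol g^H=(1+u^2)^D\,[w^{k-l}]_{k,l},\qquad w=\frac{1+ju}{1-ju}.$$

These matrices span the Hermitian Toeplitz matrices, since a nonzero trigonometric polynomial has finitely many zeros on the circle. Choose $\boldsymbol\Phi$ as above, of rank $n$, and put $\boldsymbol f=\boldsymbol\Phi\boldsymbol g$. The matrices $\boldsymbol f(u)\boldsymbol f(u)^H$ span a real space of dimension $2D+1$. Hence $\boldsymbol Q\mapsto\boldsymbol f^H\boldsymbol Q\boldsymbol f$ has rank $2D+1$, which proves the first assertion.

If $n^2>2D+1$, this map has a nonzero kernel element $\boldsymbol Q_*$. The values of $\boldsymbol f$ span $\mathbb C^n$, so $\boldsymbol Q_*\boldsymbol f(u_0)\ne\boldsymbol0$ for some real $u_0$. Replace $\boldsymbol f(u)$ by $u^D\boldsymbol f(u_0+1/u)$. This acts invertibly on the symbols and makes $\boldsymbol f(u_0)$ the leading coefficient. ∎

**Theorem 1.** *There are positive constants $c,C,\delta_0,\kappa_0$, depending only on $M,\gamma,\rho$, with the following property. For all $N\ge M+1$, $\delta\le\delta_0$, $\varepsilon\le\varepsilon_0$ and $\kappa\ge\kappa_0$, some prefilter $\boldsymbol W$ with $n=\lceil\sqrt r\rceil$ beams satisfies*

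$$c\,\Xi\le\xi_T(\boldsymbol I)\le\xi_T(\boldsymbol W)\le C\,\Xi. \tag{11}$$

*Unless $r$ is an even perfect square, $\boldsymbol W$ does not depend on $K$ or $\varepsilon$.*

*Proof.* Only the last inequality remains to be proved.

*The estimator.* Given computable forms $\boldsymbol H_0,\dots,\boldsymbol H_q$, put

$$T_k=\langle\boldsymbol Y^H\boldsymbol H_k\boldsymbol Y\rangle-\sum_i(\boldsymbol H_k)_{ii}\sigma_i^2,$$

$$\Psi_k(\theta)=\mathbb E_\theta T_k=\sum_mp_m\boldsymbol\phi(u_m)^H\boldsymbol H_k\boldsymbol\phi(u_m).$$

Fix a compact convex $\Theta'\subset\Omega$, with positions in $[-2,2]$, that contains $\Theta$ in its interior. Let $\hat\theta$ minimize $\|\boldsymbol T-\boldsymbol\Psi(\cdot)\|$ over $\Theta'$.

By Lemma 2 and compactness, $\boldsymbol\mu$ has a Lipschitz inverse on $\boldsymbol\mu(\Theta')$. If $\boldsymbol\Psi-\boldsymbol\mu$ is small enough in $C^1(\Theta')$, then $\boldsymbol\Psi$ also has a Lipschitz inverse and a nonsingular Jacobian. It follows that

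$$\|\hat\theta-\theta\|\le C\|\boldsymbol T-\boldsymbol\Psi(\theta)\|. \tag{12}$$

By Chebyshev's inequality, (2) then holds if every standard deviation $\operatorname{sd}(T_k)$ is a small enough constant times $\varepsilon$. To bound these we use

$$\operatorname{Var}(\bar XX')=\mathbb E|X|^2\,\mathbb E|X'|^2 \tag{13}$$

for jointly circular Gaussian $X,X'$, together with $\mathbb E|Y_i|^2\le C+\sigma_i^2$.

*Case A: $n^2\ge2h+1$.* Apply Lemma 4 with $D=h$, and choose fixed forms $\boldsymbol H_k$ with symbols $u^k$. Then $\boldsymbol\Psi=\boldsymbol\mu+O(\delta^2)$ in $C^2$.

The coefficient of $u^{2h}$ in a symbol is $H_{hh}$. Thus $(\boldsymbol H_k)_{hh}=0$ for $k<2h$, and the noisiest product $|Y_h|^2$ cancels from these forms. For either parity of $q$, every product that is used has an index at most $d$. By (13),

$$\frac{\operatorname{sd}(T_k)}\varepsilon\le\frac{C(1+\sigma_d)(1+\sigma_h)}{\sqrt\kappa}\le C\Big(\frac1{\sqrt\kappa}+\sqrt{\frac\Xi\xi}+\frac\Xi\xi\Big).$$

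This is small when $\kappa_0$ and $\xi/\Xi$ are large.

*Case B: $n^2<2h+1$.* Since $n^2\ge r\ge2h$, we have $n^2=r=2d+2$ and $h=d+1$. There are now too few forms to produce all symbols of degree at most $2h$. We instead admit a small, tuned amount of $Y_h$.

Lemma 4 with $D=d$ gives $\boldsymbol P_0,\boldsymbol f_0,\boldsymbol Q_*,\boldsymbol\ell$, and matrices $\boldsymbol Q_k$ with $\boldsymbol f_0^H\boldsymbol Q_k\boldsymbol f_0=u^k$ for $k<q$. Choose $\boldsymbol b$ with $2\operatorname{Re}(\boldsymbol b^H\boldsymbol Q_*\boldsymbol\ell)=1$. For a constant $A\ge1$, set

$$\boldsymbol P=[\boldsymbol P_0,\ \eta\boldsymbol b],\qquad \eta=\delta+A\kappa^{-1/2}. \tag{14}$$

Then $\boldsymbol f=\boldsymbol f_0+\eta u^h\boldsymbol b$. For $\eta\le1$,

$$\boldsymbol f^H\boldsymbol Q_k\boldsymbol f=u^k+O(\eta),\qquad \eta^{-1}\boldsymbol f^H\boldsymbol Q_*\boldsymbol f=2u^h\operatorname{Re}(\boldsymbol b^H\boldsymbol Q_*\boldsymbol f_0)+O(\eta).$$

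The main term of the second expression is a fixed monic polynomial of degree $q$. Subtracting a fixed combination of the $\boldsymbol Q_k$ from $\eta^{-1}\boldsymbol Q_*$ gives $\boldsymbol Q_q$ with symbol $u^q+O(\eta)$. Put $\boldsymbol H_k=\boldsymbol P^H\boldsymbol Q_k\boldsymbol P$. All the $\boldsymbol Q_k$ are $O(1/\eta)$, so in $C^2$

$$\boldsymbol\Psi-\boldsymbol\mu=O(\eta+\delta^2/\eta)=O(\eta).$$

For $i\le d$ we have $\sigma_i\le C\delta\sigma_h\le C\eta\sigma_h$. Each entry of $\boldsymbol{PY}$ therefore has variance at most $C(1+\eta^2\sigma_h^2)$. By (13),

$$\frac{\operatorname{sd}(T_k)}\varepsilon\le\frac C{\sqrt\kappa}\Big(\frac1\eta+\eta\sigma_h^2\Big)\le C\Big(\frac1A+A\,\frac\Xi\xi\Big),$$

with $C$ independent of $A$. Choose $A$ large, then $\delta_0$ and $\kappa_0$ so that $\eta$ is small, and finally $\xi/\Xi$ large. ∎

### 3.3 Prefilters with Fewer Beams

Counting parameters is not enough for a converse. Scenes with the same covariance might differ mainly in their powers, and the bound must be uniform over prefilters that change with $\delta$ and $K$.

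**Theorem 2.** *For each integer $L\ge r$ there are $c_L,\varepsilon_L>0$, depending only on $L,M,\gamma,\rho$, such that every prefilter with $n^2<r$ satisfies*

$$\xi_T(\boldsymbol W)\ge c_L\,\delta^{-L}\kappa^{-1/2}$$

*for all $N,K,\delta$ and all $\varepsilon\le\varepsilon_L$.*

When Theorem 1 also applies, $\xi_T(\boldsymbol W)/\xi_T(\boldsymbol I)$ is thus at least a constant times $\delta^{2h-L}$.

*Proof.* Take $\boldsymbol W$ with orthonormal columns. The reduced covariance is

$$\boldsymbol I+\xi\sum_mp_m\boldsymbol F(u_m),\qquad \boldsymbol F(u)=\boldsymbol W^H\boldsymbol a(\delta u)\boldsymbol a(\delta u)^H\boldsymbol W.$$

The $k$th Taylor coefficient of $\boldsymbol F$ has Frobenius norm at most $(2\delta)^k/k!$. So $\boldsymbol F$ differs from its Taylor polynomial $\boldsymbol F_L$ of degree $L-1$ by at most $C_L\delta^L$ in $C^1[-1,1]$.

The Hermitian matrix $\boldsymbol F_L$ is described by $n^2\le r-1$ real polynomials. They lie in the span of some $\boldsymbol g=(g_1,\dots,g_{r-1})^T$ whose entries are real polynomials of degree below $L$ with orthonormal coefficient vectors. Write

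$$\sum_mp_m\boldsymbol g(u_m)=\boldsymbol V(\boldsymbol u)\boldsymbol p.$$

In class U, $\boldsymbol V$ has the $M$ columns $\boldsymbol g(u_m)$. In class E, it has the single column $\sum_m\boldsymbol g(u_m)$, and $\boldsymbol p$ is a scalar.

Fix a closed ball $\mathcal B$ in the interior of the admissible positions. Since the $g_i$ are independent, some maximal minor of $\boldsymbol V$ is a nonzero polynomial in $\boldsymbol u$. Hence the maximum over $\mathcal B$ of the least singular value of $\boldsymbol V$ is positive. This maximum is continuous in $\boldsymbol g$, which ranges over a compact set. We can therefore choose $\boldsymbol u^0\in\mathcal B$ at which the least singular value is at least $c'_L>0$, independently of $\boldsymbol W,N,\delta$.

Let $\boldsymbol p^0$ have all entries $(1+\rho)/2$. On the boundary of the box

$$\|\boldsymbol v\|_\infty\le2\varepsilon,\qquad\|\boldsymbol y\|_\infty\le A\varepsilon$$

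in $\mathbb R^r$, consider the map $(\boldsymbol v,\boldsymbol y)\mapsto\boldsymbol V(\boldsymbol u^0+\boldsymbol v)(\boldsymbol p^0+\boldsymbol y)\in\mathbb R^{r-1}$. Given $A$, take $\varepsilon_L$ so small that all these scenes lie in $\Theta$. By the Borsuk–Ulam theorem, some boundary point satisfies

$$\boldsymbol V(\boldsymbol u^0+\boldsymbol v)(\boldsymbol p^0+\boldsymbol y)=\boldsymbol V(\boldsymbol u^0-\boldsymbol v)(\boldsymbol p^0-\boldsymbol y). \tag{15}$$

The powers are at most $\rho$ and $\boldsymbol V$ is Lipschitz. So (15) gives $\|\boldsymbol V(\boldsymbol u^0)\boldsymbol y\|\le C_L\varepsilon$, with $C_L$ independent of $A$. Taking $A>C_L/c'_L$ forces $\|\boldsymbol y\|_\infty<A\varepsilon$, and hence $\|\boldsymbol v\|_\infty=2\varepsilon$.

The two scenes in (15) thus differ by $4\varepsilon$ in some position, while $\boldsymbol F_L$ contributes equally to their covariances. The covariances are at least $\boldsymbol I$ and differ by at most $C'_L\xi\varepsilon\delta^L$ in Frobenius norm. Lemma 1 completes the proof. ∎

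### 3.4 The Exact Threshold, and Prefiltering without Loss

Let $Z$ be a real standard normal variable, and define $z\approx1.645$ by $\Pr(|Z|\le z)=0.9$. Put $\nu=1$ for even $q$ and $\nu=2$ for odd $q$.

**Theorem 3.** *Fix $M,\gamma,\rho$. Let $\delta\to0$ and $\varepsilon\to0$, with $N\ge M+1$ varying arbitrarily. Suppose that one of the following holds:*

- *$q$ is even, $\kappa\to\infty$, $\kappa\delta^4\to0$, and $n=\lceil\sqrt r\rceil$;*
- *$q$ is odd, $\kappa\delta^2\to\infty$, $\kappa\delta^6\to0$, and $n=\lceil\sqrt{r-1}\rceil+1$.*

*Then there are $n$-beam prefilters $\boldsymbol W$, not depending on $K$ or $\varepsilon$, such that*

$$\xi_T(\boldsymbol W)\sim\xi_T(\boldsymbol I)\sim\frac{z\,\Lambda}{\sqrt\nu\,\beta_d\beta_h\,\varepsilon\sqrt K\,\delta^q}, \tag{16}$$

*where $\beta_i$ and $\Lambda$ are given by (4) and (6).*

*Proof.* Fix $\alpha>0$ and put $\xi=\alpha/(\sqrt\nu\beta_d\beta_h\delta^q\sqrt\kappa)$. In both cases the hypotheses give $K\to\infty$ and

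$$\xi\delta^{2d}\to0,\qquad\xi\delta^{2d-2}\to\infty. \tag{17}$$

By monotonicity in $\xi$, it suffices to show that the full array eventually fails if $\alpha<z\Lambda$, and that $\boldsymbol W$ eventually succeeds if $\alpha>z\Lambda$.

*The full array.* If $\alpha<z\Lambda$, choose an interior $\theta$ and an index $m$ with $\alpha<z|\lambda_m(\theta)|$. The proof of (10) applies at this scene. With (17), it gives $\|\tilde{\boldsymbol a}_i\|\to0$ for $i<d$. Since $\boldsymbol e_i$ is a bounded combination of $\boldsymbol a_0,\dots,\boldsymbol a_i$, also $\|\boldsymbol R^{-1/2}\boldsymbol e_i\|\to0$ for $i<d$.

For $i\in\{d,h\}$, the inequality $(1-t^{-1/2})^2\le t-1$ for $t\ge1$ gives

$$\|\boldsymbol R^{-1/2}\boldsymbol e_i-\boldsymbol e_i\|^2\le\boldsymbol e_i^H(\boldsymbol R-\boldsymbol I)\boldsymbol e_i\le C\xi\delta^{2i}\to0 .$$

As $\boldsymbol e_d^H\boldsymbol a_{d+1}=0$, it follows that $\tilde{\boldsymbol a}_i=\beta_i\boldsymbol e_i+o(1)$ for $i\in\{d,h\}$. The terms of (9) with $i+k>q$ total $O(|s|\xi\delta^{q+1})$. Hence, for each fixed real $\tau$,

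$$\sqrt K\,\boldsymbol S_{\varepsilon\tau}=\tau\alpha\boldsymbol J+o(1)$$

in Frobenius norm. Here $\boldsymbol J=\boldsymbol e_d\boldsymbol e_d^H$ for even $q$, and $\boldsymbol J=(\boldsymbol e_d\boldsymbol e_h^H+\boldsymbol e_h\boldsymbol e_d^H)/\sqrt2$ for odd $q$.

Put $\boldsymbol w=\boldsymbol R^{-1/2}\boldsymbol x$ and $\boldsymbol S=\boldsymbol S_{\varepsilon\tau}$. The log likelihood ratio of $\theta_{\varepsilon\tau}$ to $\theta$ is

$$K\big\langle\boldsymbol w^H[\boldsymbol I-(\boldsymbol I+\boldsymbol S)^{-1}]\boldsymbol w\big\rangle-K\log\det(\boldsymbol I+\boldsymbol S).$$

Under $\theta$, its mean is $-\frac K2\|\boldsymbol S\|_F^2+O(K\|\boldsymbol S\|_F^3)$, which tends to $-\tau^2\alpha^2/2$. Its centered part differs from

$$\tau\alpha\sqrt K\,\langle\boldsymbol w^H\boldsymbol J\boldsymbol w-\operatorname{tr}\boldsymbol J\rangle$$

by a variable of vanishing variance. Since $\|\boldsymbol J\|_F=1$, the central limit theorem shows that the family is locally asymptotically normal in $\tau$, with information $\alpha^2$. Moreover, $[u_m(\theta_{\varepsilon\tau})-u_m(\theta)]/\varepsilon\to\lambda_m\tau$.

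In this setting the Hájek–Le Cam theorem [15, Theorem 3.11.5] applies. For a loss with closed, convex, symmetric sublevel sets, it bounds the lower limit of the worst-case risk of $(\hat u_m-u_m)/\varepsilon$ below by the risk of $\lambda_mZ/\alpha$. For the loss $\mathbf 1\{|\cdot|>1\}$, this bound is $\Pr(|Z|>\alpha/|\lambda_m|)>0.1$. So (2) eventually fails.

*The prefilter.* For even $q$, use Case A of Theorem 1. The product $|Y_d|^2$ occurs only in $T_q$, with coefficient one.

For odd $q$, apply Lemma 4 with $D=d$ to $Y_0,\dots,Y_d$, using $\lceil\sqrt q\rceil$ beams. This gives forms with symbols $u^k$ for $k<q$. Add the beam $Y_h$. The last column of the matrix from Lemma 4 is nonzero, so some combination $Y'$ of its beams equals $Y_d$ plus terms of lower index. The form $\operatorname{Re}(\bar Y'Y_h)$ has a monic symbol of degree $q$. Subtracting earlier forms makes this symbol $u^q$.

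In both cases the forms have fixed coefficients, so $\boldsymbol\Psi\to\boldsymbol\mu$ in $C^2$. The term $\operatorname{Re}(\bar Y_dY_h)$ occurs only in $T_q$, with coefficient one. For odd $q$, $|Y_h|^2$ does not occur and $\sigma_d/\sigma_h\to0$. By (17), $\sigma_i\to0$ for $i<d$, and $\sigma_d\to\infty$. So (13) shows that every other product has standard deviation $o(\sigma_d\sigma_h)$.

For $i\in\{d,h\}$ we have $Y_i/\sigma_i-\zeta_i\to0$ in $L^4$. Also

$$\operatorname{Var}\operatorname{Re}(\bar\zeta_d\zeta_h)=1/\nu,\qquad \sigma_d\sigma_h/\sqrt K=\sqrt\nu\,\varepsilon/\alpha.$$

Along any sequence of scenes $\theta\to\theta_\infty$ in $\Theta$, we therefore have

$$(\boldsymbol T-\boldsymbol\Psi(\theta))/\varepsilon\ \Rightarrow\ (0,\dots,0,Z/\alpha).$$

By (12), $\hat\theta-\theta=O_P(\varepsilon)$, so $\hat\theta$ is interior to $\Theta'$ with probability tending to one. At an interior minimizer, nonsingularity of the Jacobian forces $\boldsymbol\Psi(\hat\theta)=\boldsymbol T$. Taylor expansion now gives

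$$(\hat u_m-u_m)/\varepsilon\ \Rightarrow\ \lambda_m(\theta_\infty)Z/\alpha$$

jointly in $m$. If $\alpha>z\Lambda$, the limiting success probability is at least $\Pr(|Z|\le\alpha/\Lambda)>0.9$. By compactness of $\Theta$, (2) eventually holds. ∎

### 3.5 DPSS Banks and Sparse Subarrays

Call a prefilter with $n$ orthonormal columns *regular* if $\boldsymbol G=\boldsymbol W^H[\boldsymbol a_0,\dots,\boldsymbol a_{n-1}]$ is invertible. Every selection of $n$ sensors is regular, since $\boldsymbol G$ is then a scaled Vandermonde matrix.

The bank of the first $n$ DPSS's, steered to the sector center, is also regular. For bandwidth parameter $B$, these sequences are the top eigenvectors of a symmetric tridiagonal matrix with positive off-diagonal entries [16]. A nonzero real combination of the top $n$ eigenvectors of such a matrix has at most $n-1$ sign changes [17]. Some polynomial of degree below $n$ matches its signs, so the combination cannot be orthogonal to all of $\boldsymbol a_0,\dots,\boldsymbol a_{n-1}$. Since $\boldsymbol G$ is real up to row and column phases, it is invertible. The tridiagonal matrix is continuous in $B\in[0,1/2]$ and has simple eigenvalues. For fixed $N$, $\|\boldsymbol G^{-1}\|$ is therefore bounded uniformly in $B$.

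**Theorem 4.** *Let $\boldsymbol W$ be regular, with $n\le h$ beams, and let $\varepsilon\le\varepsilon_0$. Then $\xi_T(\boldsymbol W)=\infty$ whenever*

$$\delta\le\delta_W\qquad\text{and}\qquad K\varepsilon^2<c_W\,\delta^{-2(q-2n+2)}.$$

*Here $q-2n+2\ge1$, and the positive constants $\delta_W,c_W$ depend only on $M,\gamma,\rho$ and an upper bound for $\|\boldsymbol G^{-1}\|$.*

*Proof.* Multiply the reduced data by $\xi^{-1/2}\boldsymbol D^{-1}\boldsymbol G^{-1}$, where $\boldsymbol D=\operatorname{diag}(1,\delta,\dots,\delta^{n-1})$. The response to a source at $u$ becomes $\boldsymbol g(u)=\sum_k\boldsymbol g_ku^k$. The vectors $\boldsymbol g_0,\dots,\boldsymbol g_{n-1}$ are the coordinate vectors, and $\|\boldsymbol g_k\|\le C_W\delta^{k-n+1}$ for all $k$.

In particular, $\boldsymbol g(u)=(1,u,\dots,u^{n-1})^T+O_W(\delta)$. Since $n\le M$, the covariance is at least $c\boldsymbol I$ for small $\delta$, at every SNR. By (7), the covariances of the test pair differ in Frobenius norm by at most

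$$C\varepsilon\sum_{i+k\ge q}(i+k)\|\boldsymbol g_i\|\|\boldsymbol g_k\|\le C'_W\,\varepsilon\,\delta^{q-2n+2}.$$

Lemma 1 completes the proof. ∎

## 4. Examples

The values in this section are computed from the theorems and are not simulations.

Consider first two sources, as in [1], and let $\Delta=\gamma\delta/\sqrt3$ correspond to the smallest allowed separation. In class U, at a fixed small tolerance, (11) has order $\Delta^{-3}K^{-1/2}+\Delta^{-4}K^{-1}$. So no prefilter or estimator improves the order of (8) when the powers are separately unknown.

That order is attained at $n=2$, where MUSIC has no noise subspace. An instance of (14) is

$$y_1=Y_0+j\eta Y_2,\qquad y_2=Y_1.$$

The forms $|y_1|^2$, $\operatorname{Re}(y_1\bar y_2)$, $|y_2|^2$ and $\eta^{-1}\operatorname{Im}(y_1\bar y_2)$ have symbols $1+\eta^2u^4$, $u$, $u^2$ and $u^3$.

If the estimator may use the equality of the powers, the beams $Y_0,Y_1$ attain order $\Delta^{-2}K^{-1/2}$. This improves on (8) by a factor of order at least $1/\Delta$. In the range of Theorem 3, these two beams and the full array both have

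$$\xi_T\sim\frac{z\gamma}{2\varepsilon(1-N^{-2})\,\Delta^2\sqrt K}.$$

Table 1 gives the beam counts for larger $M$. The DPSS rows are necessary counts for a finite threshold as $\delta\to0$ with $N,K,\varepsilon$ fixed.

TABLE 1. Numbers of beams

| | $M=2$ | $M=4$ | $M=8$ | $M=18$ | $M=50$ |
|---|---|---|---|---|---|
| Steering vectors and derivatives [4], [5] | 4 | 8 | 16 | 36 | 100 |
| Class U, DPSS bank, at least (Theorem 4) | 3 | 5 | 9 | 19 | 51 |
| Class U, vanishing loss, sufficient (Theorem 3) | 3 | 4 | 5 | 7 | 11 |
| **Class U, bounded loss, exact (Theorems 1, 2)** | **2** | **3** | **4** | **6** | **10** |
| Class E, DPSS bank, at least (Theorem 4) | 2 | 3 | 5 | 10 | 26 |
| **Class E, bounded loss, exact (Theorems 1, 2)** | **2** | **3** | **3** | **5** | **8** |

All these values of $M$ are even. The last row therefore also gives the exact number of beams for vanishing loss in the range of Theorem 3.

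## 5. Conclusions

For uncorrelated sources in a narrow sector, at a small tolerance and with $K\varepsilon^2$ above a constant, $n$ beams can preserve the order of the full-array threshold exactly when $n^2$ is at least the number of unknown parameters. In the range of Theorem 3, at most one more beam preserves the leading constant as well. With a bounded number of snapshots, DPSS banks need a number of beams linear in $M$.

The results assume a calibrated array, a known noise level, no noise added after the prefilter, and no sources outside the sector. The constants and rates of convergence depend on $M$ and have not been optimized. We have not determined whether the extra beam of Theorem 3 is necessary for odd $q$, or how many beams give vanishing loss outside the stated range of snapshot numbers.
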